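# How much bias is unavoidable when longitudinal inverse probability weights are misspecified?

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse probability weights for attrition, time-varying treatments and mediation are built over several periods, and the model for any period may be wrong. With one period, the weights closest to the truth in Kullback–Leibler (KL) divergence can be estimated without knowing the truth (Katsumata, 2024). This paper determines what is possible with $T$ periods. Assume positivity, $n$ independent units, and a model of $M\ge2$ candidate weight sequences with values in $(0,\Lambda]$. Let $\varepsilon$ be the smallest sum over periods of KL divergences between the true weights and a candidate. I construct weights, without using outcomes, whose squared Hellinger imbalance is of order $\varepsilon+\Lambda T\log M/n$. For $T\ge3$ and $\Lambda\ge9$ this rate, capped at one, is minimax in the worst case over models. For outcomes in $[-1,1]$, the smallest large-sample error that any estimator can guarantee is $\sqrt{2\varepsilon}\,\{1+o(1)\}$ as $\varepsilon\to0$. This error can be unavoidable even when the model contains the true final weights. In contrast, recursive Riesz regression and related period-by-period fits can amplify misspecification exponentially in $T$.

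**Keywords:** causal inference; inverse probability weighting; Kullback–Leibler divergence; minimax estimation; time-series cross-section data

## 1. Introduction

Many applications of inverse probability weighting (IPW) are sequential. Respondents leave a panel wave by wave, and treatments respond to covariates that earlier treatments have changed (Robins *et al.*, 2000). A researcher then needs a model for every period, and rarely believes all of them.

For a single period, Katsumata (2024) offers a remedy. The KL divergence between true and modeled weights can be estimated up to a constant. Minimizing it gives the best distribution balance that the model allows, with no outcome model. That article names mediation and time-series cross-section data as future directions. The difficulty there is that the target distribution in a later period is itself counterfactual. It is seen only through earlier weights, so each error distorts the next fit.

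This paper determines how these errors must accumulate. Assume positivity and independent, identically distributed units. The model is any set of $M$ weight sequences with values in $(0,\Lambda]$, and its misspecification is

$$\varepsilon=\min_{w}\sum_{t=1}^T \mathrm{KL}(\text{true weights in period }t,\ w_t).$$

There are three main results.

1. **The rate.** The minimax squared Hellinger distance between the target and weighted distributions is of order $\min\{1,\ \varepsilon+\Lambda T\log M/n\}$, in the worst case over models, for $T\ge3$, $\Lambda\ge9$ and $M\ge2$ (Proposition 6). The upper bound needs no convexity, no outcome model and no bound on the true weights.

2. **The exact cost of misspecification.** If the true and candidate final weights are bounded away from zero and infinity, the proposed weights have limiting KL imbalance at most $\varepsilon$. For outcomes in $[-1,1]$, the limiting mean absolute error is at most $\sqrt{2\varepsilon}+2\varepsilon$, without that extra condition (Propositions 2 and 3). For $\varepsilon\le0.13$, no estimator can guarantee less than $\varepsilon$ and $\sqrt{2\varepsilon}(1-\varepsilon)$, respectively, however $\varepsilon$ is divided among the periods (Proposition 4).

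3. **The failure of recursive fitting.** Fitting one period at a time under any smooth Bregman loss other than KL can turn exponentially small misspecification into constant bias, even with convex models and bounded weights. The KL loss can do the same with non-convex models (Proposition 1).

The key idea is to score whole sequences of weights and to pool them rather than select one. The score compares a candidate with the pooled weights along each observed transition. Its mean is a difference of two nonnegative terms, one at least the final imbalance and the other at most the misspecification. The same two terms control its variance, so errors never have to be propagated from one period to the next.

Section 2 gives an example. Section 3 presents the method and its guarantees, Section 4 proves the lower bounds, and Section 5 treats parametric models and discounted problems.

## 2. A numerical example

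Consider a two-wave panel. A trait $B=\pm1$ is a highly irregular function of a continuous baseline covariate, and it is recorded only for those who remain after the first wave. The parameter of interest is $\mathbb E[B]$. Table 1 describes two populations.

**Table 1.** Two populations that a finite sample cannot separate

| | Share with $B=+1$ | Wave 1 retention ($B=+1,-1$) | Wave 2 retention | Final weights | $\mathbb E[B]$ |
|---|---|---|---|---|---|
| I | 3/4 | 1/6, 1/2 | 1/4 | 24, 8 | 1/2 |
| II | 1/4 | 1/2, 1/6 | 1/4 | 8, 24 | −1/2 |

In both populations a quarter of the units remain after the first wave, and half of these have $B=+1$. If the trait is irregular enough relative to the sample size, the two samples look alike.

Now model retention as constant in the first wave and logistic in $B$ in the second. This model contains the true final weights of both populations. Nevertheless, every estimator errs by about $0.5$ in one of them. The one-period guarantee of matching the best weights in the model therefore has no direct extension.

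The error comes from the first wave, where the model has KL divergence $\varepsilon=0.131$, and $\sqrt{2\varepsilon}=0.51$. The results below show that this calculation is general. With 100 periods, each misspecified by $10^{-4}$, the best guaranteed large-sample error lies between $0.14$ and $0.17$. This is about ten times the error of a single such period.

## 3. Proposed methodology

### 3.1 Setup

We observe $n$ independent copies of $(S_1,R_1,\dots,S_T,R_T,R_TY)$. Here $S_t$ is a state in a standard Borel space, $R_t\in\{0,1\}$ is a response indicator, and $|Y|\le1$. Let $P_t(\cdot)=\Pr(S_t\in\cdot,R_t=1)$, and let $K_t(s,\cdot)$ be the law of $S_{t+1}$ given $S_t=s$ and $R_t=1$.

The target distributions follow the g-formula (Robins, 1986): $Q_1$ is the law of $S_1$, and $Q_{t+1}=Q_tK_t$. Assume positivity, meaning $Q_t\ll P_t$ for every $t$. The true weights and the parameter of interest are

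$$w_t^*=dQ_t/dP_t,\qquad \mu=\mathbb E[R_Tw_T^*(S_T)Y].$$

With $R_0=w_0^*=1$, every bounded $f$ and every $0\le t<T$ satisfy

$$\mathbb E[R_tw_t^*(S_t)f(S_{t+1})]=\int f\,dQ_{t+1}=\mathbb E[R_{t+1}w_{t+1}^*(S_{t+1})f(S_{t+1})].\tag{1}$$

Under the usual ignorability conditions, this setting covers three designs.

- **Attrition or a treatment regime.** $S_t$ is the history, $R_t$ indicates compliance through period $t$, and $w_t^*$ is the product of inverse propensity scores.
- **Markov time-series cross-section data.** $S_t$ holds current covariates and lags, and $R_t$ indicates current compliance. The weights are then marginal ratios, which can stay bounded as $T$ grows (Liu *et al.*, 2018).
- **Mediation.** $S_1$ holds the covariates, $S_2$ adds the mediator, $R_1$ indicates control, and $R_2$ indicates treatment.

For $c\ge2$, write $[y]_c$ for $y$ clipped to $[1/c,c]$. For $q\ge0$ and $u>0$, define

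$$\mathrm{kl}(q,u)=q\log\frac qu-q+u,\qquad h(q,u)=(\sqrt q-\sqrt u)^2,$$

$$d_c(q,u)=\max_{1/c\le y\le c}\{q\log y-(y-1)u\}.$$

The maximum is attained at $y=[q/u]_c$. Thus $d_c$ is convex in $u$, and $d_c\le\mathrm{kl}$ with equality when $q/u\in[1/c,c]$. It is a truncated version of the variational formula for KL (Nguyen *et al.*, 2010).

Let $\mathrm{KL}_t(w)$, $H_t^2(w)$ and $D_{c,t}(w)$ be the integrals of $\mathrm{kl}(w_t^*,w)$, $h(w_t^*,w)$ and $d_c(w_t^*,w)$ with respect to $P_t$. Each measures the imbalance between the target distribution and the weighted respondents.

The model $\mathcal W$ is a set of $M$ sequences $w=(w_1,\dots,w_T)$ with $0<w_t\le\Lambda$, where $\Lambda\ge1$. Its misspecification is $\varepsilon=\min_{w\in\mathcal W}\sum_t\mathrm{KL}_t(w_t)$.

### 3.2 Problems in fitting one period at a time

Given fitted weights $u_{t-1}$, let $v_t$ be the density of $(u_{t-1}P_{t-1})K_{t-1}$ with respect to $P_t$, and let $v_1=w_1^*$. A natural procedure chooses $u_t$ from a set $\mathcal W_t$ to minimize the Bregman divergence

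$$\int\{\psi(v_t)-\psi(u)-\psi'(u)(v_t-u)\}\,dP_t,\tag{2}$$

which is estimable up to a constant. The choice $\psi(x)=x^2$ gives recursive Riesz regression (Chernozhukov *et al.*, 2022). The choices $x\log x$ and $(x-1)\log(x-1)$ give recursive versions of the losses of Katsumata (2024) and Tan (2020).

**Proposition 1** (Exponential amplification): Let $\psi$ be twice continuously differentiable on $(1,\infty)$ with $\psi''>0$. There are constants $b,C,\Lambda>0$ and $r>1$, depending only on $\psi$, with the following property. For every $T\ge2$ there are a process and sets $\mathcal W_t$ of weights in $(1,\Lambda]$ such that

$$\min_{w\in\mathcal W_1}\mathrm{KL}_1(w)\le Cr^{-2T},\qquad w_t^*\in\mathcal W_t\quad(t\ge2),$$

yet exact minimization of (2) gives bias $b$. The sets can be taken convex if $x\psi''(x)$ is not constant, that is, if (2) is not a multiple of KL.

*Proof.* Let the state $(j,y)$ be uniform on $\{1,2\}\times\{\pm1\}$ and constant over time. Let $Y=y$, so $\mu=0$. Given the state, responses are independent with probabilities $1/w_t^*$.

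Suppose first that $\omega_j=x_j\psi''(x_j)$ differ at two points $x_1,x_2>1$, and put $\tau=\sqrt{\omega_1/\omega_2}$. In even periods let $w_t^*=(x_1,x_2)$ and $f_t=(1,\tau)$, as functions of $j$. In odd periods exchange the two entries of each. Define

$$w_{t,\lambda}=w_t^*\{1+\lambda yf_t(j)\}.$$

If $u_{t-1}=w_{t-1,\lambda'}$, then $v_t=w_t^*\{1+\lambda'yf_{t-1}(j)\}$. The derivative of (2) in $\lambda$ at $u=w_{t,\lambda}$ is $\lambda F(\lambda)-\lambda'G(\lambda)$, where

$$F(\lambda)=\mathbb E[w_t^*\psi''(w_{t,\lambda})f_t^2],\qquad G(\lambda)=\mathbb E[w_t^*\psi''(w_{t,\lambda})f_tf_{t-1}].$$

By symmetry these functions do not depend on $t$, and

$$\frac{G(0)}{F(0)}=\frac{\omega_1+\omega_2}{2\sqrt{\omega_1\omega_2}}>1.$$

Choose $\bar\lambda>0$ and $r>1$ so that $G/F\ge r$ and $w_{t,\lambda},v_t>1$ whenever $|\lambda|,|\lambda'|\le\bar\lambda$. For $t\ge2$ let $\mathcal W_t=\{w_{t,\lambda}:|\lambda|\le\bar\lambda\}$. If $\lambda'>0$, the derivative is negative for $\lambda<r\lambda'$, so every minimizer has $\lambda\ge\min(r\lambda',\bar\lambda)$.

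Let $\mathcal W_1$ contain only the weight with $\lambda_1=\bar\lambda r^{1-T}$, whose KL divergence is $O(\lambda_1^2)$. The recursion ends at $\lambda_T=\bar\lambda$, with bias $\bar\lambda(1+\tau)/2$.

For the KL loss, take $w_t^*=2$, $f_t=1$ and $\lambda_t=\frac13(\frac23)^{T-t}$. Let $\mathcal W_1=\{w_{1,\lambda_1}\}$ and $\mathcal W_t=\{w_t^*,w_{t,\lambda_t}\}$. If $u_{t-1}=w_{t-1,\lambda_{t-1}}$, the objective at the wrong candidate minus that at the true one is

$$-\tfrac12\log(1-\lambda_t^2)-\lambda_{t-1}\operatorname{artanh}\lambda_t\le\left(\tfrac9{16}-\tfrac23\right)\lambda_t^2<0.$$

The wrong candidate is always chosen, and the final bias is $1/3$. □

### 3.3 Sequential distribution balancing

Fix $c\ge2$ and $\theta\in(0,1]$, and set

$$\kappa=\frac{\theta}{2+\theta},\qquad \eta=\frac{\kappa}{4c\Lambda(T+1)}.$$

Start from the uniform distribution $p_1$ on $\mathcal W$. For units $i=1,\dots,n$, carry out three steps.

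**Pooling.** For each $t$ and $s$, let $u_{it}(s)$ be the smallest solution in $[\min_ww_t(s),\max_ww_t(s)]$ of

$$\sum_wp_i(w)\,[w_t(s)/u]_c=1.\tag{3}$$

A solution exists by continuity. When no ratio is clipped, it is the $p_i$-average of the candidates.

**Scoring.** Let $A_{it}=R_{it}u_{it}(S_{it})$ and $z_{it}^w=[w_t(S_{it})/u_{it}(S_{it})]_c$. With $A_{i0}=z_{i0}^w=z_{i,T+1}^w=1$, put

$$g_i(w)=\sum_{t=0}^TA_{it}\,(z_{i,t+1}^w-z_{it}^w).$$

**Updating.** Set $p_{i+1}(w)=p_i(w)\{1+\eta g_i(w)\}$.

Equation (3) gives $\sum_wp_i(w)g_i(w)=0$, and $|\eta g_i(w)|\le1/12$. Hence $p_{i+1}$ is again a probability distribution. The estimated weight function is

$$\hat w_T=\frac1n\sum_{i=1}^nu_{iT}.$$

The estimate $\hat\mu$ is $n^{-1}\sum_iA_{iT}Y_i$, truncated to $[-1,1]$. Outcomes play no part in constructing the weights.

The analysis rests on two elementary lemmas.

**Lemma 1:** $h/2\le d_c\le(\sqrt c+1)^2h$.

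*Proof.* Let $x=\sqrt{q/u}$. Since $\log y\ge1-1/y$, we have $d_c\ge q(1-1/y)-(y-1)u$ at $y=[x]_2$. This equals $h$ if $x\in[1/2,2]$. It equals $q/2-u\ge h/2$ if $x>2$, and $u/2-q\ge h/2$ if $x<1/2$.

For the upper bound, take $y=[x^2]_c$. Then $\log y\le y-1$ gives $d_c\le(y-1)(q-u)$. As $\sqrt y$ lies between $1$ and $x$, we have $|\sqrt y-1|(x+1)\le|x-1|(\sqrt y+1)$. Hence $(y-1)(q-u)\le(\sqrt y+1)^2h$. □

**Lemma 2:** Fix $q\ge0$ and $u,w>0$. For $y\in[1/c,c]$, let

$$\Gamma(y)=d_c(q,u)-\{q\log y-(y-1)u\}\ge0.$$

Then $\Gamma(1)=d_c(q,u)$, and

- (a) $\Gamma([w/u]_c)\le d_{c^2}(q,w)$;
- (b) $u(y-y')^2\le4c\{\Gamma(y)+\Gamma(y')\}$ for all $y,y'\in[1/c,c]$.

*Proof.* Let $y^*=[q/u]_c$, so that $\Gamma(y)=q\log(y^*/y)-(y^*-y)u$.

(a) Put $z=[w/u]_c$ and $r=y^*/z\in[c^{-2},c^2]$. If $r>1$, then $z<c$ and so $uz\ge w$. If $r<1$, then $z>1/c$ and so $uz\le w$. In all cases,

$$\Gamma(z)=q\log r-(r-1)uz\le q\log r-(r-1)w\le d_{c^2}(q,w).$$

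(b) If $y^*>y$, then $q\ge uy^*$. If $y^*<y$, then $q\le uy^*$. Therefore

$$\Gamma(y)\ge u\,\mathrm{kl}(y^*,y)\ge\frac{u(y^*-y)^2}{2c},$$

because $x\log x$ has second derivative at least $1/c$ on $(0,c]$. Now use $(y-y')^2\le2(y-y^*)^2+2(y'-y^*)^2$. □

### 3.4 Bounding the distributional imbalance

**Proposition 2** (Misspecification adds across periods): In the setting of Section 3.1,

$$\mathbb E\,D_{c,T}(\hat w_T)\le(1+\theta)\min_{w\in\mathcal W}\sum_{t=1}^TD_{c^2,t}(w_t)+\frac{18c\Lambda(T+1)\log M}{\theta n}.\tag{4}$$

The minimum is at most $\varepsilon$.

*Proof.* Fix $w\in\mathcal W$. Since $p_{n+1}(w)\le1$ and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,

$$\sum_{i=1}^n\{g_i(w)-\eta g_i(w)^2\}\le\frac{\log M}{\eta}.\tag{5}$$

Let $\mathbb E_i$ denote expectation given the first $i-1$ units, which determine the functions $u_{it}$. Drop the indices $i$ and $w$ from the unit's variables. Let $\Gamma_t$ be the function in Lemma 2 with $q=w_t^*(S_t)$ and $u=u_t(S_t)$, taking $q=u=1$ for $t=0$. By definition,

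$$u_t(S_t)(z_{t+1}-z_t)=\Gamma_t(z_{t+1})-\Gamma_t(z_t)+w_t^*(S_t)(\log z_{t+1}-\log z_t).$$

Multiply by $R_t$, sum over $t=0,\dots,T$, and take expectations. The logarithmic terms cancel by (1), because $\log z_t$ is a bounded function of $S_t$ and $z_0=z_{T+1}=1$. Thus

$$\mathbb E_i\,g=\alpha_i-\beta_i,\qquad \alpha_i=\sum_{t=0}^T\mathbb E_i[R_t\Gamma_t(z_{t+1})],\qquad \beta_i=\sum_{t=0}^T\mathbb E_i[R_t\Gamma_t(z_t)].$$

Both sums are finite, since $\Gamma\le2q\log c+cu$. Keeping only the last term of $\alpha_i$, and applying Lemma 2(a) to $\beta_i$, gives

$$\alpha_i\ge D_{c,T}(u_{iT}),\qquad \beta_i\le\sum_{t=1}^TD_{c^2,t}(w_t).\tag{6}$$

By the Cauchy–Schwarz inequality, $u_t\le\Lambda$, and Lemma 2(b),

$$\eta\,\mathbb E_i\,g^2\le\eta(T+1)\Lambda\sum_{t=0}^T\mathbb E_i[R_tu_t(S_t)(z_{t+1}-z_t)^2]\le\kappa(\alpha_i+\beta_i).$$

Taking expectations in (5) therefore yields

$$\frac1n\sum_i\mathbb E\alpha_i\le\frac{1+\kappa}{1-\kappa}\cdot\frac1n\sum_i\mathbb E\beta_i+\frac{4c\Lambda(T+1)\log M}{\kappa(1-\kappa)n}.$$

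Here $(1+\kappa)/(1-\kappa)=1+\theta$ and $\kappa(1-\kappa)\ge2\theta/9$. Combine this with (6) and the convexity of $D_{c,T}$. □

Two special cases matter. First, taking $c=2$ and $\theta=1$ and using Lemma 1,

$$\mathbb E\,H_T^2(\hat w_T)\le4\varepsilon+\frac{72\Lambda(T+1)\log M}{n}.\tag{7}$$

Here $\varepsilon$ may be replaced by $9\min_w\sum_tH_t^2(w_t)$, which is always finite.

Second, suppose that $w_T^*$ and all final candidates lie in $[1/\Lambda,\Lambda]$, and take $c=\max(2,\Lambda^2)$. The left side of (4) is then the KL divergence itself. With $\theta=n^{-1/2}$,

$$\limsup_{n\to\infty}\mathbb E\,\mathrm{KL}_T(\hat w_T)\le\varepsilon.\tag{8}$$

For $T=1$, this is the distribution balancing property of Katsumata (2024).

### 3.5 Bounding the bias and the mean squared error

The largest bias of $\hat w_T$ over all outcomes in $[-1,1]$ is $\Delta=\int|\hat w_T-w_T^*|\,dP_T$.

**Proposition 3** (Bias and mean squared error): In the setting of Section 3.1, take $c=2$ and let $e=(1+\theta)\varepsilon+36\Lambda(T+1)\log M/(\theta n)$. Then $\mathbb E\Delta\le\sqrt{2e}+2e$, and

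$$\mathbb E|\hat\mu-\mu|\le\sqrt{2e}+2e+\sqrt{3\Lambda/n},\qquad \mathbb E(\hat\mu-\mu)^2\le16e+6\Lambda/n.$$

*Proof.* Let $D=D_{2,T}(\hat w_T)$, so $\mathbb ED\le e$. In the definition of $d_2$, choose $y=1+\lambda\operatorname{sign}(w_T^*-\hat w_T)$ with $0<\lambda\le1/2$. Since $\log y\ge y-1-\lambda^2/\{2(1-\lambda)\}$ and $\int w_T^*\,dP_T=1$,

$$\Delta\le\frac D\lambda+\frac{\lambda}{2(1-\lambda)}.$$

Take $\lambda=\sqrt{2D}/(1+\sqrt{2D})$ if $0<D\le1/2$, take $\lambda=1/2$ if $D>1/2$, and let $\lambda\to0$ if $D=0$. This gives $\Delta\le\sqrt{2D}+2D$, and Jensen's inequality proves the first claim. It also gives $\min(\Delta,2)^2\le8D$.

The other claims are trivial if $e>1/2$, so assume $e\le1/2$. Let $m_Y(s)=\mathbb E[Y\mid S_T=s,R_T=1]$. Before truncation, the error of $\hat\mu$ is

$$Z+\int m_Y(\hat w_T-w_T^*)\,dP_T,\qquad Z=\frac1n\sum_i\Big(A_{iT}Y_i-\int m_Yu_{iT}\,dP_T\Big).$$

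The summands of $Z$ are martingale differences, so

$$\mathbb EZ^2\le\frac\Lambda n\,\mathbb E\int\hat w_T\,dP_T\le\frac\Lambda n(1+\mathbb E\Delta)\le\frac{3\Lambda}n.$$

Both claims follow from $|\hat\mu-\mu|\le|Z|+\min(\Delta,2)$. □

With $\theta=n^{-1/2}$, the limiting mean absolute error is at most $\sqrt{2\varepsilon}+2\varepsilon$. Proposition 2 of Katsumata (2024) prints a bias bound that is linear in the KL divergence. Pinsker's inequality gives only its square root, and Proposition 4 below shows that the square root is necessary even for $T=1$.

### 3.6 Comparison with the existing methodologies

Longitudinal balancing methods control bias through a chosen class of covariate functions (Imai and Ratkovic, 2015; Kallus and Santacatterina, 2021). Minimax weight learning likewise needs a suitable class of test functions (Uehara *et al.*, 2020). Recursive Riesz regression is analyzed for a fixed number of periods (Chernozhukov *et al.*, 2022). Li and Jiang (2026) give an example of exponential sensitivity for recursive moment matching, which is related to Proposition 1.

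The closest work is van der Laan and Kallus (2026). They observe that propagating weights contracts the KL divergence, and they show that a model for the weights alone can suffice. That principle is theirs. Their main approximation theorem concerns discounted problems and requires a convex, uniformly bounded class of log-weights. Its misspecification term uses the reversed divergence and has a constant that depends on that bound. Van der Laan, Syrgkanis and Kallus (2026) use the same contraction to select among finitely many candidates through pairwise log-ratios.

Proposition 2 allows any finite model, including weights arbitrarily close to zero. It has the best possible leading constant and, in the worst case, the best possible dependence on $T$, $\Lambda$, $M$ and $n$. I know of no earlier matching bounds for this problem. Amortila *et al.* (2023) study optimal approximation factors for the different problem of linear value function estimation.

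Several ingredients are borrowed. Lemma 2(a) is a clipped form of the calculation behind the four points property of Csiszár and Tusnády (1984). The multiplicative update and inequality (5) come from Cesa-Bianchi *et al.* (2007). Choosing a forecast that neutralizes all current tests is the idea of defensive forecasting (Vovk *et al.*, 2005). Related uses of pointwise pooling and multiplicative weights appear in hypothesis selection (Kale *et al.*, 2026; Zou, 2026).

## 4. Optimality

The lower bounds apply to every estimator, including those that use outcomes and flexible regressions. They are worst-case statements without smoothness restrictions. In both constructions, a respondent's next state depends on the past only through the current state, so the difficulty does not come from unmeasured confounding.

### 4.1 Scrambled covariates

The following device is in the spirit of Robins and Ritov (1997). Divide $[0,1)$ into $N$ equal cells, draw independent uniform shifts $\xi_0,\dots,\xi_{N-1}$, and let $V(x)$ be the fractional part of $Nx+\xi_{\lfloor Nx\rfloor}$. For every fixed set of shifts, $V$ maps the uniform distribution on each cell to the uniform distribution on $[0,1)$.

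Suppose that the data depend on one or more independent copies of $V$ only through their values at finitely many independent uniform points. Define the *idealized experiment* by replacing these values with fresh independent uniforms.

**Lemma 3:** For every nonnegative function of the data, the supremum of its expectation over $N$ and the shifts is at least its expectation in the idealized experiment. This remains true if $N$ is restricted to the multiples of an integer.

*Proof.* Average over the shifts and condition on the points. If the points passed to each copy of $V$ lie in distinct cells, their $V$-values are independent uniforms, so the two experiments agree in law. The indicator of this event tends to one almost surely as $N\to\infty$. Apply Fatou's lemma. □

The same proof applies when the expectation is also averaged over a finite parameter $\sigma$.

### 4.2 The cost of misspecification

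Let $k(a)=\frac{1+a}2\log(1+a)+\frac{1-a}2\log(1-a)$. This function increases on $[0,1)$, and $k(1/2)>0.13$.

**Proposition 4** (Every period counts in full): Let $\varepsilon_1,\dots,\varepsilon_T\ge0$ have sum $\varepsilon=k(a)$ with $0\le a\le1/2$. There are a model with two sequences and a family of laws such that all true and candidate weights lie in $[2,6]$, and under each law one candidate has $\mathrm{KL}_t(w_t)=\varepsilon_t$ for all $t$. For every $n$ and all estimators $\tilde w\ge0$ and $\tilde\mu$, the suprema over this family satisfy

$$\sup\mathbb E\,\mathrm{KL}_T(\tilde w)\ge\varepsilon,\qquad \sup\mathbb E\,H_T^2(\tilde w)\ge\frac\varepsilon4,\qquad \sup\mathbb E|\tilde\mu-\mu|\ge a\ge\sqrt{2\varepsilon}\,(1-\varepsilon).$$

*Proof.* Define $0=a_0\le\dots\le a_T=a$ by $k(a_t)=\varepsilon_1+\dots+\varepsilon_t$. For signs $b',b,\sigma$, with $0/0=0$, put

$$J_t(b',b)=\frac12\Big(1+\frac{a_{t-1}}{a_t}b'b\Big),\qquad J_t^\sigma(b',b)=J_t(b',b)\,\frac{1+\sigma a_tb}{1+\sigma a_{t-1}b'}.$$

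Both are transition matrices, and $J_t$ is symmetric.

*The laws.* Let $B_0$ be a fair sign and $S_t=(U_t,B_{t-1})$, where the $U_t$ are independent uniforms. Using a separate scrambler in each period, let $b_t(S_t)=+1$ if $V_t(U_t)<J_t^\sigma(B_{t-1},+1)$, and $b_t(S_t)=-1$ otherwise. The response probability is

$$\pi_t(S_t)=\frac{1+\sigma a_{t-1}B_{t-1}}{4\{1+\sigma a_tb_t(S_t)\}}\in\Big[\frac1{12},\frac34\Big].$$

A respondent has $B_t=b_t(S_t)$. For a nonrespondent, $B_t$ is a fresh fair sign. Let $Y=B_T$. The family is indexed by $\sigma$, $N$ and the shifts. Given $B_{t-1}=b'$,

$$\Pr(R_t=1,B_t=b)=J_t(b',b)/4,\qquad \Pr(R_t=0,B_t=b)=3/8.\tag{9}$$

In particular, every $B_t$ is a fair sign in the observed population.

*The weights.* By induction, under $Q_t$ the sign $B_{t-1}$ has mean $\sigma a_{t-1}$ and $b_t(S_t)$ has mean $\sigma a_t$. Hence

$$w_t^*=4\{1+\sigma a_tb_t(S_t)\},\qquad \mu=\sigma a.$$

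Take the candidates $w_t^\pm=4(1\pm a_{t-1}B_{t-1})$. By (9) they integrate to one under $P_t$, so $\mathrm{KL}_t(w_t^\sigma)=k(a_t)-k(a_{t-1})=\varepsilon_t$.

*The bounds.* In the idealized experiment, (9) holds given $U_t$ and the whole observed past. The law of the data is therefore free of $\sigma$. Since $\frac12\sum_\sigma|\tilde\mu-\sigma a|\ge a$, Lemma 3 gives the bound $a$ for $\tilde\mu$.

For the weights, add an independent unit, marked $\circ$. Then

$$\mathbb E\,\mathrm{KL}_T(\tilde w)=\mathbb E\big[R_T^\circ\,\mathrm{kl}\{4(1+\sigma aB_T^\circ),\tilde w(S_T^\circ)\}\big],$$

and likewise for $H_T^2$. For every $x\ge0$, allowing the value $+\infty$,

$$\tfrac12\sum_\sigma\mathrm{kl}\{4(1+\sigma a),x\}=4k(a)+\mathrm{kl}(4,x)\ge4k(a),$$

$$\tfrac12\sum_\sigma h\{4(1+\sigma a),x\}\ge(\sqrt{1+a}-\sqrt{1-a})^2\ge a^2.$$

As $\Pr(R_T^\circ=1)=1/4$, Lemma 3 gives the bounds $k(a)$ and $a^2/4$. Finally, the power series of $k$ shows that $k(a)\le a^2/\{2(1-a^2)\}$. Thus $a^2\ge2\varepsilon/(1+2\varepsilon)$, which implies the stated forms. □

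The same three bounds hold for ordinary product weights. Replace $S_t$ by the history and $R_t$ by $R_1\cdots R_t$. The true weights telescope to $4^t(1+\sigma a_tb_t)$. Take the candidates $4^t(1\pm a_{t-1}B_{t-1})$, which arise from saturated logistic models in two lagged signs. The proof is unchanged, with $4^T$ in place of $4$ in the last step. Section 2 is the case $T=2$ and $\varepsilon_2=0$.

Together with (8) and Proposition 3, this shows that the constants in $\varepsilon$ and $\sqrt{2\varepsilon}$ cannot be improved.

### 4.3 The cost of sampling

**Proposition 5** (The sampling term is necessary): Let $T\ge3$, $\Lambda\ge9$ and $m,n\ge1$. There are a model of $2^m$ sequences with values in $(0,\Lambda]$ and a family of laws under which it is correctly specified, such that every estimator satisfies

$$\sup\mathbb E\,H_T^2(\tilde w)\ge\min\Big\{\frac1{32},\ \frac{\Lambda(T-2)m}{96n}\Big\}.$$

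*Proof.* Put $L=T-2$ and $\delta^2=\min\{1/4,\Lambda Lm/(12n)\}$, and let $\sigma\in\{\pm1\}^m$. Take $Y=0$. There are three kinds of state: a waiting state, gates $x\in[0,1)$, and final states $(j,b)\in\{1,\dots,m\}\times\{\pm1\}$. Every unit starts in the waiting state.

*Transitions of respondents.* In period $t\le L$, a waiting respondent moves to a fresh uniform gate with probability $1/(L-t+1)$ and otherwise keeps waiting. From gate $x$, a respondent moves to $(j,b)$, where $j=\lfloor mx\rfloor+1$ and $b=+1$ exactly when $V(x)<(1+\sigma_j\delta)/2$. Here $N$ is a multiple of $m$. A respondent in a final state stays there.

Consequently, $Q_t$ gives

- mass $(L-t+1)_+/L$ to the waiting state;
- density $1/L$ to the gates when $2\le t\le L+1$;
- mass $(t-2)_+(1+\sigma_j\delta b)/(2mL)$ to $(j,b)$.

*Responses.* Each unit draws a fair parity and, independently, a home. The home is the waiting state with probability $1/3$, a uniform final state with probability $1/3$, and a uniform gate with probability $2/(\Lambda L)$. The remaining units wait and never respond.

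A unit with a home responds in period $t$ exactly when $t$ has its parity and $Q_t$ gives positive mass to its kind of home. After a nonresponse it moves home. Every respondent is therefore at home.

On the kinds of state to which $Q_t$ gives positive mass, $P_t$ has mass $1/6$ at the waiting state, density $1/(\Lambda L)$ on the gates, and mass $1/(12m)$ at each final state. The true weights there are positive and at most $6$, $\Lambda$ and $9$, respectively. Set them to one elsewhere. They depend on $\sigma$ but not on the scrambler, and these $2^m$ sequences form the model. In particular, $w_T^*(j,b)=6(1+\sigma_j\delta b)$.

*The bound.* In the idealized experiment, $\sigma_j$ affects only units whose home is a gate in block $j$. Each such unit reveals at most one sign, with mean $\sigma_j\delta$. The KL divergence between the two laws of the data obtained by flipping $\sigma_j$ is thus at most

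$$\frac{2n}{\Lambda Lm}\,\delta\log\frac{1+\delta}{1-\delta}\le\frac{6n\delta^2}{\Lambda Lm}\le\frac12.$$

By Pinsker's inequality, their total variation distance is at most $1/2$.

We finish with Assouad's argument (Tsybakov, 2009). For every $x\ge0$,

$$h\{6(1+\delta),x\}+h\{6(1-\delta),x\}\ge3\delta^2.$$

Integrate this against the minimum of the two laws, which has mass at least $1/2$. The expected loss at each final state, averaged over $\sigma$, is then at least $3\delta^2/4$. Summing over the $2m$ final states with mass $1/(12m)$ gives $\delta^2/8$. Apply Lemma 3. □

Let $\mathcal R=\sup_{\mathcal W}\inf_{\tilde w}\sup\mathbb E\,H_T^2(\tilde w)$. The outer supremum is over state spaces and models of at most $M$ sequences with values in $(0,\Lambda]$. The inner supremum is over laws satisfying positivity whose misspecification is at most $\varepsilon$.

**Proposition 6** (Minimax rate): For $T\ge3$, $\Lambda\ge9$, $M\ge2$, $n\ge1$ and $\varepsilon\ge0$, up to universal constant factors,

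$$\mathcal R\asymp\min\Big\{1,\ \varepsilon+\frac{\Lambda T\log M}{n}\Big\}.$$

*Proof.* The upper bound follows from (7) and $H_T^2(0)=1$. For the lower bound, take the larger of the bounds in Proposition 4, applied with $\min(\varepsilon,0.13)$, and Proposition 5, applied with $m=\lfloor\log_2M\rfloor$. □

Proposition 5 uses marginal weights and responses that persist within units. It does not show that the factor $T$ is needed in every narrower design, or that the sampling term of Proposition 3 is optimal for one fixed outcome.

## 5. Extensions

### 5.1 Parametric propensity score models

Let $w_{t,\beta}\in(0,\Lambda]$ for $\beta\in[-\rho,\rho]^d$, and suppose that

$$|\log w_{t,\beta}-\log w_{t,\beta'}|\le G\|\beta-\beta'\|_\infty.$$

Products of inverse logistic propensity scores with covariates $x$, truncated at $\Lambda$, satisfy this with $G=T\sup\|x\|_1$.

A grid of $\lceil\rho Gn\rceil^d$ points approximates every log-weight within $1/n$, and so raises each $\mathrm{KL}_t$ by at most $2\Lambda/n$. Inequalities (7) and (8) and Proposition 3 therefore apply to the grid, with

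$$\varepsilon\le\inf_\beta\sum_t\mathrm{KL}_t(w_{t,\beta})+\frac{2\Lambda T}n,\qquad \log M=d\log\lceil\rho Gn\rceil.$$

This is a statistical guarantee. Searching the grid takes time exponential in $d$.

### 5.2 Discounted problems

Suppose that each unit supplies an initial state $X^0\sim\nu$ and a transition with $X\sim P$ and $X^+\sim K(X,\cdot)$. For $0\le\gamma<1$, let $Q=(1-\gamma)\sum_{t\ge0}\gamma^t\nu K^t$. Assume $Q\ll P$, and put $w^*=dQ/dP$ and $D_c(w)=\int d_c(w^*,w)\,dP$.

Given $M$ candidates with values in $(0,\Lambda]$, where $\Lambda\ge1$, run the algorithm with a single pooled function $u$, step size $\eta=\kappa/(8c\Lambda)$, ratios $z=[w/u]_c$, and score

$$g=(1-\gamma)\{z(X^0)-1\}+\gamma u(X)\{z(X^+)-z(X)\}+(1-\gamma)u(X)\{1-z(X)\}.$$

**Proposition 7** (Discounted weights): Under these conditions, the average $\hat w$ of the pooled functions satisfies

$$\mathbb E\,D_c(\hat w)\le\frac1{1-\gamma}\Big\{(1+\theta)\min_wD_{c^2}(w)+\frac{36c\Lambda\log M}{\theta n}\Big\}.$$

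*Proof.* The scores again average to zero over the candidates and satisfy $|\eta g|\le1/12$, so (5) holds. Let $\Gamma$ use $(q,u)=(w^*(X),u(X))$, and let $\Gamma_0$ use $(1,1)$. Apply $Q=(1-\gamma)\nu+\gamma QK$ to $\log z$ in place of (1). This gives $\mathbb E_ig=\alpha_i-\beta_i$, where

$$\alpha_i=\mathbb E_i[(1-\gamma)\Gamma_0\{z(X^0)\}+\gamma\Gamma\{z(X^+)\}+(1-\gamma)\Gamma(1)]\ge(1-\gamma)D_c(u),$$

$$\beta_i=\mathbb E_i\Gamma\{z(X)\}\le D_{c^2}(w).$$

The three coefficients in $g$ sum to at most two. The Cauchy–Schwarz inequality and Lemma 2(b) give $\mathbb E_ig^2\le8c\Lambda(\alpha_i+\beta_i)$. Conclude as in Proposition 2, with $2$ in place of $T+1$. □

## 6. Conclusions

Without an outcome model or smoothness assumptions, a longitudinal weighting model cannot be judged by its final weights alone. For bounded finite models, the worst-case cost of misspecification is the sum of the KL divergences over all periods, and the resulting error is about the square root of twice that sum. Pooling whole sequences attains this limit, while fitting one period at a time can miss it exponentially.

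Two questions remain open here. One is whether the same guarantee can be computed in polynomial time for logistic models with many covariates. The other is how much the sampling term can be reduced for product weights or for responses that depend only on the current state.
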